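# The Cost of Minimizing the Backward Measurability Loss for Coupled FBSDEs: Upper and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimization-based methods treat a forward-backward stochastic differential equation (FBSDE) by minimizing a residual such as the backward measurability loss. We ask how many evaluations of the coefficients this takes when the Picard operator is not a contraction. We assume deterministic coefficients that are Lipschitz in $(x,y)$, $\frac12$-Hölder in time and bounded uniformly in $(x,z)$, a bounded driver and terminal function, and a diffusion that does not depend on $Z$. We construct a randomized solver that reaches expected loss $\epsilon$ on any horizon, at a cost polynomial in the dimension for each fixed $\epsilon$. It needs no monotonicity, weak coupling or nondegeneracy.

We then prove that no solver has cost polynomial in both the dimension and $1/\epsilon$. For a Burgers-type FBSDE whose Lipschitz constant exceeds the contraction threshold by any fixed margin, every randomized solver needs $\exp(c\epsilon^{-1/4})$ evaluations, already in dimension polynomial in $1/\epsilon$. For the noise-free equation with an arbitrary bounded terminal function, and with the residual measured on the state, our bounds match up to a logarithm in the exponent. All results concern residuals. Passing to the solution error requires a separate stability estimate.

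## 1. Introduction

An FBSDE links a state with a given initial value to a backward process with a given terminal value. Such systems express the stochastic maximum principle and represent quasilinear parabolic equations [2]. The state often has hundreds of components, so the cost of a numerical method must be judged by its growth in both dimension and accuracy.

Cost bounds are available for decoupled equations. Multilevel Picard methods have polynomial cost when the driver does not depend on $Z$ [3], and a Picard scheme with stochastic gradient steps has been analyzed under a smallness condition [4].

For coupled equations, much recent work uses optimization. The deep BSDE method [5] minimizes a terminal mismatch. Wang, Ni and Li [1] minimize the backward measurability loss (BML), which they identify with the squared fixed-point residual of the Picard operator. The theory of these methods consists mainly of a posteriori estimates, obtained under weak coupling [6, 7], monotonicity [8], or a smooth decoupling field [9]. Those estimates describe what a small loss implies. They do not say what it costs to reach one, and neither does the theory of approximate solvability in [2, Ch. 3].

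The Picard interpretation suggests a discouraging answer. Finding an approximate fixed point of a Lipschitz map takes exponentially many evaluations in the dimension, even at constant accuracy [10–12]. This remains true for Lipschitz constants arbitrarily close to one [13]. A noise-free FBSDE with nonrandom trial solutions contains exactly that problem.

This work shows that the BML behaves differently. A trial solution can use the Brownian motion to make random choices gradually, and this removes the exponential dependence on the dimension. However, these choices enter through conditional expectations, which are self-adjoint operators. We show that this symmetry forces an exponential dependence on a power of the accuracy.

*Contributions.* First, under Assumption 1 below, we reach expected loss $\epsilon$ with $(dS/\epsilon)^{C/\epsilon}$ evaluations (Theorem 1). Here $d$ is the dimension of the noise and $S$ bounds the size of the diffusion. The drift and driver need only be measurable in $z$.

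Second, we prove a lower bound of $\exp(c\epsilon^{-1/4})$ evaluations for every randomized solver, in dimension of order $\epsilon^{-11/4}$ (Theorem 5). It holds for a Burgers-type equation with any fixed Lipschitz constant above the contraction threshold, and it allows nondegenerate noise.

Third, for the noise-free equation with bounded terminal function, we show that the logarithm of the cost of reducing the state residual to $\epsilon$ is $\epsilon^{-1/2}$, up to a factor $\log(1/\epsilon)$, in sufficiently high dimension (Theorem 6). For the BML itself, the powers of $\epsilon$ in our upper and lower bounds do not match.

*Organization.* Section 2 defines the loss and the cost model. Section 3 presents the main results and proves the lower bounds. Section 4 constructs the general solver, proves its guarantee and relates it to existing methods. Section 5 concludes. Two technical proofs are in the appendix.

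## 2. Preliminaries

### 2.1 Notation

1. $|\cdot|$ is the Euclidean or Frobenius norm, and $\|\cdot\|_2$ is the $L^2$ norm of a random variable.
2. $W$ is a $d$-dimensional Brownian motion with augmented filtration $(\mathcal F_t)$, and $\mathbb E_t$ is conditional expectation given $\mathcal F_t$.
3. $\mathcal M$ is the space of *trial solutions* $(y,z)$. These are progressively measurable processes with values in $\mathbb R^m\times\mathbb R^{m\times d}$ such that $y$ is continuous and $\mathbb E\sup_t|y_t|^2+\mathbb E\int_0^T|z_t|^2dt<\infty$.
4. To define an *$N$-sided coin on $[t,t+\rho]$*, split the real line into $N$ intervals of equal probability under the law of $W^1_{t+\rho}-W^1_t$. The coin is the index $k$ of the interval containing this increment. For given vectors $a_1,\dots,a_N$, the martingale $s\mapsto\mathbb E_sa_k$ and its Itô integrand are explicit Gaussian expressions.

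### 2.2 The BML Value

Consider the FBSDE with $X$ valued in $\mathbb R^n$,

$$
\begin{aligned}
X_t&=x_0+\int_0^tb(s,X_s,Y_s,Z_s)\,ds+\int_0^t\sigma(s,X_s,Y_s)\,dW_s,\\
Y_t&=g(X_T)+\int_t^Tf(s,X_s,Y_s,Z_s)\,ds-\int_t^TZ_s\,dW_s .
\end{aligned}\tag{1}
$$

**Assumption 1 (Standing Assumption).** The coefficients are deterministic Borel functions. For some $L,S\ge1$,

$$|g|\le L,\qquad |f|\le L,\qquad |b|\le L(1+|y|),\qquad|\sigma|\le S(1+|y|).$$

For each fixed $z$, each coefficient changes by at most $L(|t-t'|^{1/2}+|x-x'|+|y-y'|)$ between $(t,x,y)$ and $(t',x',y')$.

The horizon $T$ is arbitrary, $\sigma$ may vanish, and (1) is not assumed to have a solution. The case $\sigma=I_d$ corresponds to $S=\sqrt d$.

For $(y,z)\in\mathcal M$, let $\widetilde X$ solve the forward equation with $(y,z)$ in place of $(Y,Z)$. Following [1], set

$$R_t=y_t-g(\widetilde X_T)-\int_t^Tf(s,\widetilde X_s,y_s,z_s)\,ds+\int_t^Tz_s\,dW_s,\qquad \operatorname{BML}(y,z)=\mathbb E\int_0^T|R_t|^2dt .$$

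The Picard image $(\widetilde Y,\widetilde Z)=\Phi(y,z)$ solves the backward equation with $(\widetilde X,y,z)$ inserted in $f$ and $g$. As shown in [1],

$$\mathbb E|R_t|^2=\mathbb E|y_t-\widetilde Y_t|^2+\mathbb E\int_t^T|z_s-\widetilde Z_s|^2ds .$$

Our general upper bound uses the larger loss $\mathcal L=\operatorname{BML}+\mathbb E|R_0|^2$. It dominates the unweighted squared $L^2$ distance between $(y,z)$ and $\Phi(y,z)$.

### 2.3 Solvers and Their Cost

**Definition 1 (Solver).** A *query* is one evaluation of one coefficient at a chosen point. A *solver of cost $Q$* is a measurable procedure with three inputs: a random seed independent of $W$, a time $t$, and the path $W|_{[0,t]}$. It makes at most $Q$ adaptively chosen queries and returns $(y_t,z_t)$. For almost every seed, the resulting pair must belong to $\mathcal M$. The *expected loss* is the average of the loss over the seed.

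Training followed by evaluation of a network is a special case, with $Q$ counting the queries used in training. The definition also allows queries during evaluation, as nested Monte Carlo methods require.

## 3. Main Results

### 3.1 An Upper Bound for General Coupled FBSDEs

**Theorem 1 (Polynomial Cost in the Dimension).** *Let Assumption 1 hold and let $0<\epsilon\le\frac12$. There is a solver with expected loss $\mathcal L$ at most $\epsilon$ and with cost at most*

$$(dS/\epsilon)^{C/\epsilon},$$

*where $C$ depends only on $L$ and $T$. If $b$ and $f$ do not depend on $z$, the cost is at most $d^2S^5\epsilon^{-C/\epsilon}$. The number of real arithmetic operations and elementary function evaluations obeys the same bounds multiplied by $(n+m)d$.*

*Proof.* See Section 4.3. ∎

**Remark 1.** Suppose that (1) has a solution, and that the squared error of every trial solution is at most $\Lambda\mathcal L$. Applying Theorem 1 with $\epsilon/\Lambda$ then gives mean squared error $\epsilon$. Thus any such stability estimate with a dimension-free constant yields a method whose cost is polynomial in the dimension at fixed accuracy. Without stability, the theorem makes no claim about the distance to a solution.

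### 3.2 A Lower Bound Beyond the Contraction Threshold

Take $n=m=d$ and $T=1$, and consider the FBSDE of the Burgers system,

$$X_t=\int_0^tY_s\,ds+\nu W_t,\qquad Y_t=g(X_1)-\int_t^1Z_s\,dW_s,\qquad |g|\le1,\quad 0\le\nu\le n^{-1/2}.\tag{2}$$

For Lipschitz $g$, Assumption 1 holds with $S=1$. If also $\nu>0$, the equation has a unique solution [14]. The Picard map $y\mapsto\mathbb E_\cdot\, g(\int_0^1y_s\,ds+\nu W_1)$ is an $L^2$ contraction when the Lipschitz constant of $g$ is below one.

Define

$$A\xi=\int_0^1\mathbb E_t\xi\,dt .$$

We call an operator on $L^2(\Omega)$ *symmetric Markov* if it is self-adjoint, preserves positivity and fixes constants. It acts componentwise on vectors. The operator $A$ is symmetric Markov.

The hard terminal function imitates a binary counter whose digits are hidden directions. Given a point, it tends to return a later state of the counter than those visible in that point. The constants in this subsection and the next are absolute.

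**The counter.** Fix an integer $r\ge1$ and put

$$K=2^r-1,\qquad\theta=\frac1{32r^{3/2}},\qquad\kappa=\frac{\theta^2}2,\qquad\lambda=(32r)^2,\qquad n_0=\lceil C_0r^7\rceil .$$

Choose $C_0$ so that, for every $r$,

$$K^2e^{-n_0\kappa^2/2}\le\frac1{24\sqrt{2r}} .\tag{3}$$

Assume $n\ge n_0$. Let $\mathbb B$ be the unit ball of the subspace $\mathbb R^{n_0}\subset\mathbb R^n$, and let $\Pi$ be the nearest-point projection onto $\mathbb B$.

Let $\xi_1,\dots,\xi_K$ be independent and uniform on $\{\pm n_0^{-1/2}\}^{n_0}$. Let $\mathcal G$ be the event that $|\langle\xi_i,\xi_j\rangle|\le\kappa$ for all $i\ne j$. Hoeffding's inequality and (3) give $\mathbb P(\mathcal G)\ge\frac12$.

For $1\le j\le K$, let $I_j$ be the interval of integers that starts at $j$ and whose length is the largest power of two dividing $j$. These intervals are dyadic, and they have two properties.

- Each integer $i$ lies in at most $r$ of the $I_j$, all with $j\le i$.
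- Each set $\{l,\dots,K\}$ is a disjoint union of at most $r$ intervals $I_j$. We write $\mathcal D_l$ for their set of indices, so that $j\ge l$ for $j\in\mathcal D_l$.

For the first property, there is at most one such interval of each length. For the second, start with $I_l$ and repeatedly append the interval beginning at the next integer. The lengths strictly increase.

Define

$$v_i=\frac1{\sqrt{2r}}\sum_{j:\,i\in I_j}\xi_j,\qquad v_l^*=\sqrt{2r}\sum_{j\in\mathcal D_l}\xi_j .$$

On $\mathcal G$, expanding the inner products gives

$$|v_i|\le1,\qquad|v_l^*|\le2r,\qquad\bigl|\langle v_i,v_l^*\rangle-\mathbf 1_{\{i\ge l\}}\bigr|\le r^2\kappa .\tag{4}$$

Put $u_j(x)=(\langle x,\xi_j\rangle-\theta)_+$ and $F_0=0$. For $1\le l\le K$, put

$$H_l=\lambda\sum_{j=l}^{K-1}u_j^2,\qquad F_l=e^{-H_l},\qquad p_l=F_l-F_{l-1}.$$

Since $H_K=0$, the vector $(p_l(x))_l$ is a probability vector. Finally, for $0<\eta\le1$, define

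$$\phi(x)=\sum_{l=1}^Kp_l(x)v_l,\qquad g_\eta=(1-\eta)\Pi+\eta\,\phi\circ\Pi .$$

**Lemma 2 (Regularity of the Counter).** *On $\mathcal G$, the map $\phi$ sends $\mathbb B$ into $\mathbb B$ and is $128r$-Lipschitz there. Hence $|g_\eta|\le1$, and $g_\eta$ is $(1+128r\eta)$-Lipschitz.*

*Proof.* See Section 6.1. ∎

The next lemma is the main obstruction. A symmetric operator cannot move the counter backward more often than forward.

**Lemma 3 (Symmetry Forces the Last State).** *Fix directions in $\mathcal G$. For every symmetric Markov operator $\mathsf A$ and every $\mathbb B$-valued random variable $U$,*

$$\frac13\le2r\,\|U-\mathsf A\phi(U)\|_2+\sqrt{2r}\;\mathbb E\,u_K(U).$$

*Proof.* The numbers $\pi_{li}=\mathbb E[p_l(U)\,\mathsf A(p_i(U))]$ are nonnegative, are symmetric in $(l,i)$, and sum to one. Therefore $\sum_{i\ge l}\pi_{li}\ge\frac12$. By (4),

$$\mathbb E\sum_lp_l(U)\langle\mathsf A\phi(U),v_l^*\rangle=\sum_{l,i}\pi_{li}\langle v_i,v_l^*\rangle\ge\frac12-r^2\kappa .\tag{5}$$

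For any $x$, the Cauchy–Schwarz inequality over $\mathcal D_l$ gives

$$\langle x,v_l^*\rangle\le\sqrt{2r}\Bigl(r\theta+\sqrt{rH_l(x)/\lambda}+u_K(x)\Bigr).$$

Moreover,

$$\sum_lp_lH_l=\sum_l(F_l-F_{l-1})(-\log F_l)\le\int_0^1(-\log s)\,ds=1 .$$

Jensen's inequality now yields

$$\sum_lp_l(x)\langle x,v_l^*\rangle\le\frac{\sqrt2}{16}+\sqrt{2r}\,u_K(x).\tag{6}$$

Take $x=U$ in (6), take expectations, and subtract the result from (5). The claim follows from $|v_l^*|\le2r$ and $\frac12-\frac1{2048}-\frac{\sqrt2}{16}>\frac13$. ∎

**Lemma 4 (The Last State Is Hidden).** *Let a randomized procedure make at most $K-1$ queries to $g_\eta$ and return a point $x$. Averaging over the seed and the directions,*

$$\sqrt{2r}\;\mathbb E\bigl[u_K(\Pi x)\mid\mathcal G\bigr]\le\frac1{12}.$$

*Proof.* Let $g^{[q]}$ be defined as $g_\eta$, with $u_j$ replaced by zero for $j\ge q$. In this version $p_l=0$ for $l>q$, so $g^{[q]}$ depends only on $\xi_1,\dots,\xi_q$.

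Fix the seed, and consider a modified run in which query number $q$ is answered by $g^{[q]}$. Add dummy queries if necessary, and regard the output as query number $K$. In this run, the $q$th point $x_q$ depends only on $\xi_1,\dots,\xi_{q-1}$.

By Hoeffding's inequality, outside an event of probability $K^2e^{-n_0\theta^2/2}$ we have

$$\langle\Pi x_q,\xi_j\rangle<\theta\qquad\text{for all }1\le q\le j\le K .$$

In that case $g^{[q]}=g_\eta$ in a neighborhood of each $x_q$. By induction on $q$, the true run equals the modified run, and $u_K(\Pi x)=0$. To conclude, use $u_K\le1$ on $\mathbb B$, $\kappa\le\theta$, (3) and $\mathbb P(\mathcal G)\ge\frac12$. ∎

**Theorem 5 (Exponential Cost in the Accuracy).** *There is an absolute constant $c>0$ with the following property. Let $0<\delta\le1$, $\epsilon>0$ and $0\le\nu\le n^{-1/2}$. Suppose that a solver of cost $Q$ has expected BML at most $\epsilon$ on (2) for every $(1+\delta)$-Lipschitz $g$ with $|g|\le1$. Then*

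$$Q+1\ge2^r,\qquad r=\Bigl\lfloor c\min\bigl\{(\delta^2/\epsilon)^{1/4},\,(\delta^2n)^{1/11}\bigr\}\Bigr\rfloor .$$

*Proof.* We may assume $r\ge1$. For small $c$ we have $n_0\le n$. Suppose that $Q\le K-1$. Take $g=g_\eta$ with $\eta=\delta/(128r)$. By Lemma 2, this function is admissible on $\mathcal G$.

Fix directions in $\mathcal G$ and a seed. Let $(y,z)$ be the resulting trial solution, and write

$$e=\sqrt{\operatorname{BML}(y,z)},\qquad e_0=\nu\sqrt{n_0},\qquad U=\Pi\widetilde X_1 .$$

Note that $g(\widetilde X_1)=g(U)$. Since $\mathbb E_tR_t=y_t-\mathbb E_tg(U)$,

$$\mathbb E\int_0^1|y_t-\mathbb E_tg(U)|^2dt\le e^2 .\tag{7}$$

We have $\widetilde X_1=\int_0^1y_t\,dt+\nu W_1$ and $Ag(U)\in\mathbb B$. The map $\Pi$ is nonexpansive and depends only on the first $n_0$ coordinates. Hence

$$\|U-Ag(U)\|_2\le e+e_0 .\tag{8}$$

Now $U-Ag(U)=(I-(1-\eta)A)U-\eta A\phi(U)$. The inverse of $I-(1-\eta)A$ has norm at most $1/\eta$, and

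$$\mathsf A=\eta\sum_{j\ge0}(1-\eta)^jA^{j+1}$$

is symmetric Markov. Applying the inverse in (8) gives

$$\|U-\mathsf A\phi(U)\|_2\le(e+e_0)/\eta .\tag{9}$$

Since $\mathbb E_tg(U)\in\mathbb B$, inequality (7) also holds with $\Pi y_t$ in place of $y_t$. Together with (8), this gives $\|U-\int_0^1\Pi y_t\,dt\|_2\le2e+e_0$. The function $u_K$ is convex and $1$-Lipschitz, so

$$\mathbb E\,u_K(U)\le2e+e_0+\mathbb E\int_0^1u_K(\Pi y_t)\,dt .\tag{10}$$

Insert (9) and (10) into Lemma 3 to obtain

$$\frac13\le\frac{259r^2}{\delta}(e+e_0)+\sqrt{2r}\;\mathbb E\int_0^1u_K(\Pi y_t)\,dt .$$

Average over the seed and over the directions conditioned on $\mathcal G$. For each fixed time and Brownian path, Lemma 4 applies to the computation of $y_t$. Therefore

$$\frac14\le\frac{259r^2}{\delta}\Bigl(\sqrt\epsilon+\sqrt{n_0/n}\Bigr).$$

The right side is at most a constant times $c^2+c^{11/2}$. This is a contradiction for small $c$. ∎

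**Remark 2.** Take $\nu=n^{-1/2}$ and multiply $(X,Y,Z)$ by $\sqrt n$. The equation then has $\sigma=I_n$, and its terminal function is $(1+\delta)$-Lipschitz and bounded by $\sqrt n$. For large $n$, reaching expected BML at most $1$ takes $\exp(c_\delta n^{1/11})$ queries.

The proof of Lemma 4 also allows a query to reveal all existing derivatives of $g$ at the queried point. The lower bound therefore covers gradient-based training.

**Remark 3.** For $\nu=0$, the threshold in Theorem 5 is exact. If $g$ is $1$-Lipschitz, iterate $x\mapsto(1-\sqrt\epsilon/2)g(x)$ from zero. After $O(\epsilon^{-1/2}\log(2/\epsilon))$ steps we have $|x-g(x)|^2\le\epsilon$, and the constant pair $(x,0)$ has BML at most $\epsilon$.

### 3.3 Matching Bounds for the State Residual

Let $\nu=0$ in (2). Eliminating $Y$ leaves the equation $X_1=Ag(X_1)$. Its residual is

$$\mathcal E(U)=\mathbb E|U-Ag(U)|^2,$$

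which is defined for every bounded Borel $g$. In this subsection a solver returns the random variable $U$, as a function of its seed and the Brownian path. The upper bound below is the simplest case of the idea behind Theorem 1.

**Theorem 6 (Two-Sided Cost Bounds).** *Let $\nu=0$ and $0<\epsilon\le\frac12$.*

*(a) For every Borel $g$ with $|g|\le1$, a solver with no seed achieves $\mathcal E(U)\le\epsilon$ with $N^N$ queries, where $N=\lceil6\epsilon^{-1/2}\rceil$. If $g$ is $L$-Lipschitz, the same queries give a trial solution with BML at most $L^2\epsilon$.*

*(b) Let $n\ge C\epsilon^{-7/2}$, with $C$ a sufficiently large absolute constant. If a solver of cost $Q$ has expected residual $\mathcal E$ at most $\epsilon$ for every continuous $g$ with $|g|\le1$, then $Q+1\ge2^{\lfloor\epsilon^{-1/2}/9\rfloor}$.*

*Proof.* (a) Put $h=1/N$, $t_i=ih$ and $V_N=g$. Define $V_i(x)$ for $i<N$ by

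$$a_0=0,\qquad a_k=V_{i+1}(x+ha_{k-1})\quad(1\le k\le N),\qquad V_i(x)=\frac1N\sum_{k=1}^Na_k .$$

Thus branch $k$ uses the value of branch $k-1$ as its forecast. Computing $V_0(0)$ takes $N^N$ queries.

Let $k_i$ be an $N$-sided coin on $[t_i,t_i+h^2]$. Starting from $\widehat X_0=0$, let $a^i_k$ be the vectors computed in $V_i(\widehat X_i)$, and set $\widehat X_{i+1}=\widehat X_i+ha^i_{k_i-1}$. Put $U=\widehat X_N$.

The sequence $V_i(\widehat X_i)$ is a martingale ending at $g(U)$. Its increments $D_i=a^i_{k_i}-V_i(\widehat X_i)$ satisfy $\sum_i\mathbb E|D_i|^2\le1$. Also $\mathbb E_tg(U)=a^i_{k_i}$ on $[t_i+h^2,t_{i+1}]$. Hence

$$\Bigl|U-Ag(U)-h\sum_i\delta_i\Bigr|\le2h,\qquad\delta_i=a^i_{k_i-1}-a^i_{k_i}.$$

By telescoping, $|\mathbb E_{t_i}\delta_i|=|a_N^i|/N\le1/N$. Comparing both terms of $\delta_i$ with $V_i(\widehat X_i)$ gives $\mathbb E|\delta_i|^2\le4\mathbb E|D_i|^2+2/N$. The centered variables $\delta_i-\mathbb E_{t_i}\delta_i$ are orthogonal, so $\|\sum_i\delta_i\|_2\le1+\sqrt6$. Thus $\mathcal E(U)\le36h^2\le\epsilon$.

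For the second claim, take $y_t=\mathbb E_tg(U)$ and let $z$ be its Itô integrand. Both are explicit from the tree. Then $\widetilde X_1=Ag(U)$ and $R_t=g(U)-g(Ag(U))$, which gives the bound.

(b) Take $r=\lfloor\epsilon^{-1/2}/9\rfloor$, which we may assume positive, and take $g=g_1$. Suppose that $Q\le K-1$. On $\mathcal G$ we have $\|\Pi U-A\phi(\Pi U)\|_2\le\sqrt{\mathcal E(U)}$. Apply Lemma 3 to $\Pi U$, average, and use Lemma 4. This gives $\frac14\le2r\sqrt\epsilon\le\frac29$, a contradiction. ∎

## 4. A Tree-Based Solver for FBSDEs

The general solver must also sample the Brownian noise and produce the process $z$ that enters $b$ and $f$. In this section $C$ depends only on $L$ and $T$. We write $B=L(1+T)$ and $\chi=(b,f)$.

### 4.1 Time Discretization

Fix $N\ge2$. Use blocks of length $h=T/N$ with endpoints $t_i=ih$. Divide each block into $P+1$ steps of length $\rho$, where

$$P=\lceil S^2\rceil N,\qquad\rho=\frac h{P+1},\qquad\ell=P\rho .$$

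The first step carries a coin. The other $P$ steps, of total length $\ell$, carry the diffusion. Note that $NS^2\rho\le T/N$.

The rounding mesh $\Delta$, the cutoff $\tau$ and the sample sizes are

$$\Delta=\frac{\sqrt\rho}{\sqrt d\,PN},\qquad\tau=\Bigl(\frac\Delta{dPN^2}\Bigr)^2,\qquad J=N^3,\qquad J'=\bigl\lceil dPN^2\log(\rho/\tau)\bigr\rceil .$$

Put $s_p=p\rho$. For a path $w$ on $[0,\ell]$, let $[w]_p$ be the increment $w_{s_p}-w_{s_{p-1}}$, rounded coordinatewise to the nearest multiple of $\Delta$.

Let $\psi$ be an $\mathbb R^m$-valued function of $([w]_1,\dots,[w]_P)$. Let $\Gamma=(\Gamma_1,\dots,\Gamma_P)$ consist of independent standard Gaussian vectors in $\mathbb R^d$. For $s\in[s_{p-1},s_p)$, let $w\otimes_s\Gamma$ be the continuation of $w|_{[0,s]}$ whose remaining increments are

$$\sqrt{s_p-s}\,\Gamma_p,\quad\sqrt\rho\,\Gamma_{p+1},\quad\dots,\quad\sqrt\rho\,\Gamma_P .$$

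Differentiating the Gaussian density shows that, for bounded $\psi$, the Itô integrand of $\psi(W)$ is

$$\zeta^*(s,w)=\frac{\mathbb E[\psi(w\otimes_s\Gamma)\Gamma_p^\top]}{\sqrt{s_p-s}} .$$

With independent copies $\Gamma^1,\dots,\Gamma^{J'}$, we estimate it by

$$\zeta(s,w)=\frac{\mathbf 1_{\{s_p-s\ge\tau\}}}{J'\sqrt{s_p-s}}\sum_{j=1}^{J'}\psi(w\otimes_s\Gamma^j)(\Gamma^j_p)^\top .\tag{11}$$

**Lemma 7 (Integrands of Rough Functions).** *If $|\psi|\le B$, then $\mathbb E\int_0^\ell|\zeta-\zeta^*|^2(s,W)\,ds\le9B^2/N^2$.*

*Proof.* See Section 6.2. ∎

No continuity of $\psi$ is needed. This matters because the recursion below can produce very irregular functions.

### 4.2 Parameterization

For each nonempty word $\alpha$ over $\{1,\dots,N\}$ of length at most $N$, draw an independent seed $\Xi_\alpha$. It has three independent batches:

1. $J$ Brownian paths on $[0,\ell]$;
2. $J'$ copies of $\Gamma$;
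3. $J$ pairs $(s,w)$, each a uniform time in $[0,\ell)$ and an independent Brownian path.

Only finitely many values of each path are used. The seeds are drawn once and reused in all calls.

**Algorithm 1 (The Value $V_\alpha(x)$).** Let $i$ be the length of $\alpha$. If $i=N$, return $g(x)$. Otherwise set $a_0=0$ and $\chi_0=(\beta_0,\gamma_0)=0$. For $k=1,\dots,N$, do the following.

1. Define the Euler map by $\mathsf X^k_0(w)=x$ and
$$\mathsf X^k_p(w)=\mathsf X^k_{p-1}(w)+\rho\beta_{k-1}+\sigma\bigl(t_i,\mathsf X^k_{p-1}(w),a_{k-1}\bigr)[w]_p .$$
2. Define $\psi_k(w)=V_{\alpha k}(\mathsf X^k_P(w))$, to be evaluated recursively when needed.
3. Let $a_k$ be the average of $\psi_k$ over batch 1 of $\Xi_{\alpha k}$.
4. Define $\zeta_k$ by (11), using $\psi_k$ and batch 2 of $\Xi_{\alpha k}$.
5. Let $\chi_k=(\beta_k,\gamma_k)$ be the average, over batch 3 of $\Xi_{\alpha k}$, of
$$\chi\bigl(t_i,\mathsf X^k_{\lfloor s/\rho\rfloor}(w),a_k,\zeta_k(s,w)\bigr).$$

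Return $\frac1N\sum_{k=1}^N(a_k+\ell\gamma_{k-1})$.

Each branch uses only quantities computed in the preceding branch, so the algorithm solves no implicit equation. Backward induction gives $|V_\alpha|\le L+L(T-t_i)\le B$. Hence $|a_k|\le B$ and $|\chi_k|\le C$.

**The trial solution.** Let $k_i$ be an $N$-sided coin on $[t_i,t_i+\rho]$. Put

$$\alpha_i=k_0\cdots k_{i-1},\qquad W^{(i)}_s=W_{t_i+\rho+s}-W_{t_i+\rho}.$$

Starting from $\widehat X_0=x_0$, compute $V_i=V_{\alpha_i}(\widehat X_i)$. Mark the objects created in this call with a superscript $i$, and set

$$\widehat X_{i+1}=\mathsf X^{i,k_i}_P(W^{(i)}).$$

Then $V_{i+1}=\psi^i_{k_i}(W^{(i)})$ and $V_N=g(\widehat X_N)$. Define the output as follows.

- The process $y$ is piecewise linear, with $y_0=V_0$ and $y_{t_{i+1}}=V_i$.
- On $[t_i,t_i+\rho)$, the process $z$ is the exact integrand of the coin martingale $\mathbb E_ta^i_{k_i}$.
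- On $[t_i+\rho,t_{i+1})$, it is $z_t=\zeta^i_{k_i}(t-t_i-\rho,W^{(i)})$.

For every seed, this pair belongs to $\mathcal M$.

### 4.3 Proof of Theorem 1

Here $\mathbb E$ and $\|\cdot\|_2$ average over both $W$ and the seeds. The operator $\mathbb E_t$ conditions on $\mathcal F_t$ and all seeds.

**Step 1: Sampling errors.** The function $V_\alpha$ uses only seeds indexed by strict extensions of $\alpha$. The state $\widehat X_i$ uses only seeds indexed by words that begin with $\alpha_jk'$, where $j<i$ and $k'<k_j$. None of those words begins with $\alpha_i$.

It follows that $\mathsf X^{i,k}$ and $\psi^i_k$ do not involve $\Xi_{\alpha_ik}$. The word $\alpha_i$ depends only on $W|_{[0,t_i]}$. Conditionally on $\mathcal F_{t_i}$ and the other seeds, the batches of $\Xi_{\alpha_ik}$ are therefore fresh samples.

Let $a^{i*}_k$ and $\chi^{i*}_k$ be the exact means estimated in lines 3 and 5 of Algorithm 1. In the second of these, $a^i_k$ and $\zeta^i_k$ are held fixed. Let $\zeta^{i*}_k$ be the exact integrand of $\psi^i_k$. The variance bound for sample means and Lemma 7 give

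$$\mathbb E|a^i_k-a^{i*}_k|^2+\mathbb E|\chi^i_k-\chi^{i*}_k|^2\le\frac C{N^3},\qquad\mathbb E\int_0^\ell|\zeta^i_k-\zeta^{i*}_k|^2(s,W^{(i)})\,ds\le\frac C{N^2}.\tag{12}$$

These bounds also hold with $k=k_i$, because $k_i$ is independent of $\mathcal F_{t_i}$, $W^{(i)}$ and the seeds.

**Step 2: The total variance is bounded.** Put $\bar a^i=\frac1N\sum_{k=1}^Na^i_k$ and $\bar\gamma^i=\frac1N\sum_{k=1}^N\gamma^i_{k-1}$, so that $V_i=\bar a^i+\ell\bar\gamma^i$. Define

$$D_i=a^i_{k_i}-\bar a^i,\qquad D_i'=V_{i+1}-a^{i*}_{k_i},\qquad\iota_i=a^{i*}_{k_i}-a^i_{k_i}.$$

Then

$$V_{i+1}-V_i=D_i+D_i'+\iota_i-\ell\bar\gamma^i .\tag{13}$$

The variables $D_0,D_0',D_1,D_1',\dots$ are martingale differences. By (12), $\sum_i\|\iota_i\|_2\le C/\sqrt N$. Summing (13) and using $|V_i|\le B$, we obtain

$$\sum_i\mathbb E\bigl(|D_i|^2+|D_i'|^2\bigr)\le C,\qquad\sum_i\mathbb E|V_{i+1}-V_i|^2\le C .$$

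Since $a^i_0=0$, shifting the index gives $\mathbb E|a^i_{k_i-1}-\bar a^i|^2\le\mathbb E|D_i|^2+B^2/N$. Define

$$\Lambda_i=\sup_{t\in[t_i,t_{i+1}]}\bigl(|y_t-V_i|+|y_t-a^i_{k_i}|+|y_t-a^i_{k_i-1}|\bigr).$$

The preceding bounds and $|V_i-\bar a^i|\le Lh$ imply

$$\sum_i\mathbb E\Lambda_i^2\le C .\tag{14}$$

Let $z^*$ be the Itô integrand of $\sum_i(D_i+D_i')$. It equals $z$ on the coin intervals. By (12),

$$\mathbb E\int_0^T|z_t-z_t^*|^2dt\le\frac CN,\qquad\mathbb E\int_0^T|z_t|^2dt\le C .\tag{15}$$

**Step 3: The drift errors cancel.** Let $\check X$ be the piecewise constant Euler path. It equals $\widehat X_i$ on $[t_i,t_i+\rho)$, and it equals $\mathsf X^{i,k_i}_{\lfloor s/\rho\rfloor}(W^{(i)})$ at time $t_i+\rho+s$ for $0\le s\le\ell$. Put

$$G_i=\int_{t_i+\rho}^{t_{i+1}}\chi(t_i,\check X_t,a^i_{k_i},z_t)\,dt .$$

The process $z$ here is exactly the function sampled in line 5. Hence $\mathbb E_{t_i}G_i=\frac\ell N\sum_{k=1}^N\chi^{i*}_k$, with no use of regularity in $z$. Telescoping gives

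$$\mathbb E_{t_i}\bigl[\ell\chi^i_{k_i-1}-G_i\bigr]=\frac\ell N\Bigl(\chi^i_0-\chi^i_N+\sum_{k=1}^N(\chi^i_k-\chi^{i*}_k)\Bigr).$$

By (12), this has $L^2$ norm at most $Ch/N$. The centered parts of $\ell\chi^i_{k_i-1}-G_i$ are orthogonal and bounded by $Ch$. Every partial sum of these differences therefore has $L^2$ norm at most $C/\sqrt N$.

Assumption 1 also gives

$$\Bigl|G_i-\int_{t_i}^{t_{i+1}}\chi(t,\check X_t,y_t,z_t)\,dt\Bigr|\le Ch(\sqrt h+\Lambda_i)+C\rho .$$

Using (14), we conclude that for every $j\le N$,

$$\Bigl\|\sum_{i<j}\ell\chi^i_{k_i-1}-\int_0^{t_j}\chi(t,\check X_t,y_t,z_t)\,dt\Bigr\|_2\le\frac C{\sqrt N}.\tag{16}$$

The same argument applies with $\chi^i_{k_i-1}$ replaced by $\mathbb E_{t_i}\chi^i_{k_i-1}$, whose second component is $\bar\gamma^i$.

**Step 4: The forward equation.** Define $e_t$ by

$$\check X_t=x_0+\int_0^tb(s,\check X_s,y_s,z_s)\,ds+\int_0^t\sigma(s,\check X_s,y_s)\,dW_s+e_t .$$

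There are four contributions to $\|e_t\|_2$.

- The drift contributes at most $C/\sqrt N$, by (16) and a bound $Ch$ for the unfinished block.
- Rounding contributes at most $CNPS\sqrt d\,\Delta=CS\sqrt\rho\le C/N$.
- The diffusion omitted on the coin intervals and on the unfinished step has variance at most $CNS^2\rho\le C/N$.
- Replacing $\sigma(t_i,\check X_s,a^i_{k_i-1})$ by $\sigma(s,\check X_s,y_s)$ has variance at most $Ch\sum_i\mathbb E(h+\Lambda_i^2)\le C/N$.

Thus $\sup_t\mathbb E|e_t|^2\le C/N$. The true forward process $\widetilde X$ solves the same equation without $e_t$. Gronwall's inequality gives

$$\sup_t\mathbb E|\check X_t-\widetilde X_t|^2\le C/N .\tag{17}$$

**Step 5: The residual.** Let $\widehat R_i$ be $R_{t_i}$ with $y_{t_i}$ replaced by $V_i$. Summing (13) from $i$ to $N-1$ gives

$$
\begin{aligned}
\widehat R_i={}&g(\widehat X_N)-g(\widetilde X_T)+\int_{t_i}^T(z_s-z_s^*)\,dW_s-\sum_{j\ge i}\iota_j\\
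&+\sum_{j\ge i}\ell\bar\gamma^j-\int_{t_i}^Tf(s,\widetilde X_s,y_s,z_s)\,ds .
\end{aligned}
$$

By (12), (15), the second form of (16), and (17), we have $\mathbb E|\widehat R_i|^2\le C/N$. In particular, this bounds $R_0=\widehat R_0$.

For $t\in[t_i,t_{i+1}]$,

$$\mathbb E|R_t-\widehat R_i|^2\le C\Bigl(\mathbb E\Lambda_i^2+h^2+\mathbb E\int_{t_i}^{t_{i+1}}|z_s|^2ds\Bigr).$$

Integrating in $t$ and using (14) and (15) shows that the expected loss $\mathcal L$ is at most $C/N$. Choose $N$ of order $1/\epsilon$.

**Step 6: The cost.** Let $q_i$ bound the number of queries in a call at depth $i$. One evaluation of $\psi_k$ uses at most $P+q_{i+1}$ queries. Hence

$$q_N=1,\qquad q_i\le NJ(J'+2)(P+2+q_{i+1}).$$

Evaluating $(y_t,z_t)$ requires at most $N$ calls along the realized path, their Euler steps, and $J'$ further evaluations of some $\psi_k$. Since $P$, $J$ and $J'$ are polynomial in $d$, $S$ and $N$, the total is at most $(dSN)^{CN}$.

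If $b$ and $f$ do not depend on $z$, line 5 does not need $\zeta_k$. Then $q_i\le2NJ(P+2+q_{i+1})$, and the total is at most $J'PN^{CN}$. This gives the second cost bound.

Finally, each Euler step and each summand in (11) takes $O((n+m)d)$ operations. Generating the seeds and evaluating the coin integrands fit within the stated bounds. ∎

### 4.4 Relation to Existing Methods

Two restrictions in Theorem 1 are explained by a known result [10–12]; see the account in [15]. There are constants $\epsilon_0>0$ and $\lambda_0\ge1$ with the following property. A randomized algorithm that, for every $\lambda_0$-Lipschitz self-map $F$ of $[0,n^{-1/2}]^n$, finds $x$ with $|x-F(x)|\le\epsilon_0$ with probability at least $\frac23$ needs $2^{\Omega(n)}$ queries.

Let $\Pi'$ be the projection onto this cube, and let $0<\delta\le1$. As in [13], the damped map

$$G=(1-\delta/\lambda_0)\Pi'+(\delta/\lambda_0)F\circ\Pi'$$

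is $(1+\delta)$-Lipschitz. It satisfies $|\Pi'x-F(\Pi'x)|\le(\lambda_0/\delta)|x-G(x)|$.

**Relation to feedback parameterizations.** Take $g=G$ and $\nu=0$ in (2). A feedback $y_t=y^\theta(t,\widetilde X_t)$, as used in [1], is nonrandom for a fixed seed whenever its forward equation is well posed. The argument for (7) and the triangle inequality then give

$$\int_0^1|y_t-G(y_t)|^2dt\le9\operatorname{BML}(y,z).$$

Evaluating $y$ at a uniform time produces an approximate fixed point. Every such solver therefore needs $2^{\Omega(n)}$ queries at a sufficiently small fixed accuracy. The solver of Theorem 6(a) needs a number independent of $n$, so its use of random choices is essential.

**Relation to equations with $Z$ in the diffusion.** Take $m=n$, $d=T=1$, $x_0=0$, $b=f=0$ and $\sigma=G(z)$. Let $g$ be the projection onto the ball of radius $\varrho$. The fourth moment of $\widetilde X_1$ is bounded by an absolute constant, so $\|\widetilde X_1-g(\widetilde X_1)\|_2\le C/\varrho$. The Itô isometry gives

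$$\Bigl(\mathbb E\int_0^1t\,|z_t-G(z_t)|^2dt\Bigr)^{1/2}\le\sqrt{\operatorname{BML}(y,z)}+C/\varrho .$$

For a large fixed $\varrho$, sampling $z$ again yields an approximate fixed point. Theorem 1 therefore cannot extend to general Lipschitz dependence of $\sigma$ on $z$.

**Relation to online learning and query complexity.** The tree in which each branch is guided by its predecessors is adapted from algorithms for swap regret [16, 17] and calibration [18]. The telescoping identity is the expected fixed-point argument of [19]. Bounding the variance across the levels of a tree appears in selective prediction [20], and recursive sampling appears in planning [21]. Here the levels are intervals of physical time, and the choices are generated and represented within the Brownian filtration.

Lemma 4 uses the hidden-direction method for zero-chains [22]. The intervals $I_j$ are those of Fenwick's tree [23], and (4) is the familiar logarithmic factorization of a triangular matrix; compare [24]. Exponential lower bounds in the accuracy are also known for swap regret [25]. To our knowledge, the counter map and the symmetry argument in Lemma 3 are new.

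## 5. Conclusion and Future Directions

Under Assumption 1, the BML can be made small at a cost polynomial in the dimension for each fixed accuracy, however strong the coupling is. Beyond the contraction threshold, no method can make the cost polynomial in the accuracy as well. The solver establishes a complexity bound and is not intended for practical computation.

The exact exponent for the BML remains open. For the noise-free Burgers model in high dimension, with a fixed Lipschitz constant above one, the logarithm of the cost lies between constant multiples of $\epsilon^{-1/4}$ and $\epsilon^{-1/2}\log(1/\epsilon)$. It is also open whether the power of $d$ must grow with $1/\epsilon$ when $b$ or $f$ depends on $z$.

## 6. Appendix

### 6.1 Proof of Lemma 2

By (4), $\phi(x)$ is a convex combination of points of $\mathbb B$.

Fix $x\in\mathbb B$, and let $\mathcal V=\{j:u_j(x)>0\}$ have $s$ elements. On $\mathcal G$,

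$$s^2\theta^2\le\Bigl|\sum_{j\in\mathcal V}\xi_j\Bigr|^2\le s+\kappa s^2 .$$

Since $\theta^2=2\kappa$, this gives $\kappa s\le1$. The Gram matrix of $(\xi_j)_{j\in\mathcal V}$ therefore has norm at most $2$. For every unit vector $e$, it follows that $\sum_{j\in\mathcal V}\langle e,\xi_j\rangle^2\le2$.

Regard $p$ as a continuously differentiable function of the coordinates $\langle x,\xi_j\rangle$, $j<K$. Its derivative in coordinate $j$ is

$$\partial_jp_l=\begin{cases}-2\lambda u_jp_l,&l\le j,\\ 2\lambda u_jF_j,&l=j+1,\\ 0,&l>j+1.\end{cases}$$

Thus $\sum_l|\partial_jp_l|=4\lambda u_jF_j$. Moreover,

$$\sum_{j<K}\lambda u_j^2F_j^2=\sum_{j<K}(H_j-H_{j+1})e^{-2H_j}\le\int_0^\infty e^{-2u}du=\frac12 .$$

Since $|v_l|\le1$, the Cauchy–Schwarz inequality gives

$$|\partial_e\phi(x)|\le\sum_{j<K}4\lambda u_jF_j|\langle e,\xi_j\rangle|\le4\sqrt{\lambda/2}\,\sqrt2=128r .$$

The ball is convex, so $\phi$ is $128r$-Lipschitz on it. The claims about $g_\eta$ follow because $\Pi$ is nonexpansive. ∎

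### 6.2 Proof of Lemma 7

For $s\in[s_{p-1},s_p-\tau]$, the estimator (11) is unbiased and has variance at most $B^2d/(J'(s_p-s))$. These times contribute at most

$$\frac{PB^2d\log(\rho/\tau)}{J'}\le\frac{B^2}{N^2}.$$

On $(s_p-\tau,s_p)$ the estimator is zero, and

$$\mathbb E\int_{s_p-\tau}^{s_p}|\zeta^*|^2ds=\mathbb E\bigl|\mathbb E_{s_p}\psi(W)-\mathbb E_{s_p-\tau}\psi(W)\bigr|^2 .$$

The variable $\mathbb E_{s_p}\psi(W)$ is a function of $[W]_1,\dots,[W]_p$ that is bounded by $B$. Predict it at time $s_p-\tau$ by replacing $[W]_p$ with the rounded value of $W_{s_p-\tau}-W_{s_{p-1}}$. Conditional expectation is the best $L^2$ predictor. The last display is therefore at most $4B^2$ times the probability that the two rounded vectors differ.

Let $\varphi$ be the centered Gaussian density with variance $\rho-\tau$. It is unimodal, so its sum over any translate of $\Delta\mathbb Z$ is at most $\Delta^{-1}+\max\varphi\le2/\Delta$. Here we used $\tau\le\rho/2$ and $\Delta\le\sqrt\rho$.

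The remaining increment is independent of the past, and each of its coordinates has mean absolute value at most $\sqrt\tau$. Each coordinate thus changes its rounded value with probability at most $2\sqrt\tau/\Delta$. Summing over the $d$ coordinates and the $P$ steps gives a contribution of at most

$$8B^2dP\sqrt\tau/\Delta=8B^2/N^2 .$$

Adding the two contributions proves the lemma. ∎
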